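# Coercive elliptic systems and obstacle problems without weak solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, continuity and coercivity suffice for the solvability of a variational inequality and for the convergence of penalty methods. We show that for systems of differential equations they do not suffice, even together with uniform ellipticity. We construct non-variational systems $-\operatorname{div}a(\nabla U)=f$ of 13 equations on the unit disc which have no weak solution in $H^1$, although $a(P)-P$ is bounded and Lipschitz and $a$ satisfies the uniform Legendre–Hadamard condition. For the Dirichlet problem, either $a$ can be taken smooth and $f$ smooth in the open disc, or $f$ can be taken constant. For the Neumann problem, $a$ can be taken smooth with bounded derivatives and the loads constant and balanced. We also obtain an elliptic obstacle problem with 14 unknowns which has no solution, although its penalized problems have uniformly bounded solutions for all large penalty parameters.

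*Keywords:* Variational inequality, penalty method, coercivity, Legendre–Hadamard condition, nonexistence.

*2020 MSC:* 35J57, 35J88, 47J20, 35D30.

## 1. Introduction

A basic question about variational inequalities is how much monotonicity their theory needs. Let $X$ be a nonempty closed convex subset of a reflexive Banach space $E$, and let $G:E\to E^*$. The problem is to find $U\in X$ such that
$$\langle G(U),U'-U\rangle\ge 0\quad\text{for all }U'\in X.\tag{1.1}$$
When $X=E$ is a Sobolev space and $G(U)=-\operatorname{div}a(\nabla U)-f$, this is the weak form of a boundary value problem:
$$\int_\Omega\langle a(\nabla U),\nabla\varphi\rangle\,dx=\langle f,\varphi\rangle\quad\text{for all }\varphi\in E.\tag{1.2}$$

In finite dimensions no monotonicity is needed. Continuity and coercivity give existence [5], and Konnov [8, 9] showed that they also give convergence of perturbed penalty methods. Su and Zhao [16] carried this program over to reflexive spaces, at the price of a weak closedness condition (A₂) and a quasiconcavity condition (A₃). For a fixed single-valued operator on the whole space, (A₂) forces weak-to-norm continuity, which excludes uniformly elliptic operators. Some condition is needed for abstract operators, see [4, 7]. For differential operators the natural candidate is ellipticity itself. We therefore consider maps $a:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ with the following properties.

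- **(E₁)** The map $P\mapsto a(P)-P$ is bounded and Lipschitz.
- **(E₂)** There is $c_0>0$ such that $\langle a(P+Q)-a(P),Q\rangle\ge c_0|Q|^2$ for all $P$ and all $Q$ of rank one.

Condition (E₁) makes $G$ Lipschitz and coercive. Condition (E₂) is the uniform Legendre–Hadamard condition.

If $m=1$ or $n=1$, then (E₂) is strong monotonicity and the classical theory [2, 11] applies. For systems, the Dirichlet problem is solvable under quasimonotonicity, a stronger, integral form of (E₂); see Zhang [18], Landes [10] and Hungerbühler [6]. It is known that ellipticity alone gives neither weak lower semicontinuity of the energy [17] nor uniqueness or regularity of solutions [12, 14]. These results do not exclude the existence of weak solutions. Linear elliptic systems with variable coefficients can have a kernel [3], but such systems are not coercive. We know of no earlier example of a coercive Legendre–Hadamard system (1.2) without a weak solution.

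The purpose of this paper is to give such examples, with $m=13$ on the unit disc (Theorem 3.3), and to draw the consequence for penalty methods (Theorem 4.1). Our maps $a$ are not gradients.

The construction does not require us to know all solutions of a nonmonotone system. We build a family of elliptic problems, depending on a parameter $r$, with an isolated branch of solutions which oscillates faster and faster as $r\to0$. A second elliptic block computes an average of the energy density and uses it to select $r$. It demands a smaller value of $r$ on the branch and a larger value at every other solution, so no value is consistent.

## 2. Preliminaries

Throughout, $\Omega$ is the unit disc in $\mathbb R^2=\mathbb C$ and $\|\cdot\|$ is the norm of $L^2(\Omega)$. We put $V=H^1_0(\Omega)$ in the *Dirichlet case* and $V=H^1(\Omega)/\mathbb R$ in the *Neumann case*, with norm $\|\nabla\cdot\|$. In the second case we use representatives of mean zero. A dot denotes the bilinear product, and $\langle\cdot,\cdot\rangle$ the real Euclidean product or the duality pairing. The class $C_b^\infty$ consists of smooth functions which are bounded together with each of their derivatives. We fix a smooth $\kappa:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$.

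We identify $\mathbb R^6$ with $\mathbb C^3$ and write $P\in\mathbb M=\mathbb R^{6\times2}$ as $(p_1,p_2,p_3)$, where $p_j\in\mathbb C^2$. Let $k_1=(1,0)$, $k_2$, $k_3$ be real unit vectors with sum zero. Define $z=z(P)$ and $y=y(P)$ in $\mathbb C^3$ by $p_j=z_jk_j+y_jk_j^\perp$. Then $|P|^2=|z|^2+|y|^2$, and for $i\ne j$
$$\det(p_i,p_j)=\pm\tfrac{\sqrt3}{2}\,z_iz_j+O(|y||P|).\tag{2.1}$$
The corresponding relations hold for the real and imaginary parts of $p_i$ and $p_j$.

**Definition 2.1.** A real quadratic form on $\mathbb C^3$ is *mixed* if it is a sum of real bilinear forms in the pairs $(z_i,z_j)$, $i\ne j$.

The next lemma is a boundary version of a standard compensated compactness argument, cf. [15].

**Lemma 2.2.** *For every $L>0$ there is $M_0$ with the following property. Let $\beta_x$ be mixed forms whose coefficients are continuous in $x\in\overline\Omega$ and bounded by $L$. If $0\le\sigma\in C(\overline\Omega)$ and $\psi_n\rightharpoonup0$ in $H^1(\Omega;\mathbb C^3)$, then*
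$$\liminf_{n\to\infty}\int_\Omega\sigma\Big[\tfrac12|\nabla\psi_n|^2+M_0|y(\nabla\psi_n)|^2-\beta_x(z(\nabla\psi_n))\Big]dx\ge0 .$$

*Proof.* By uniform approximation we may assume that $\sqrt\sigma$ and the coefficients are smooth. Since $\psi_n\to0$ in $L^2$, replacing $\psi_n$ by $\sqrt\sigma\,\psi_n$ reduces the claim to $\sigma=1$.

Let $\phi_n,\phi_n'$ be real or imaginary parts of the components $i\ne j$ of $\psi_n$, and let $\gamma$ be smooth with $|\gamma|\le L$. By (2.1) and Young's inequality, it suffices to prove for every $\delta\in(0,1)$ that
$$\Big|\int_\Omega\gamma\det(\nabla\phi_n,\nabla\phi'_n)\Big|\le CL\big(\delta^{1/2}\|\nabla\psi_n\|+\delta^{-1/2}\|y(\nabla\psi_n)\|\big)\|\nabla\psi_n\|+o(1),\tag{2.2}$$
with an absolute constant $C$. Up to $o(1)$, the integral equals $\int_\Omega\det(\nabla\theta,\nabla\phi'_n)$ with $\theta=\gamma\phi_n$. This expression depends on $\theta$ only through its trace.

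The disc $\Omega$ and the four half-planes $\{\pm x\cdot k_i^\perp>\frac14\}$, $\{\pm x\cdot k_j^\perp>\frac14\}$ cover $\overline\Omega$. By a partition of unity we may assume that $\gamma$ is supported in one of them. In the first case the trace vanishes. In the other cases, after exchanging $i,j$ and rotating if necessary, we have $k_i^\perp=(0,\pm1)$ and $\operatorname{supp}\gamma\subset\{x_2>\frac14\}$. Extend $\theta$ downwards by zero and set
$$\theta^\delta(x)=\theta\big(x_1,\ b(x_1)-(b(x_1)-x_2)/\delta\big),\qquad b(x_1)=\sqrt{1-x_1^2}.$$
This function has the same trace as $\theta$. As $|b'|\le4$ on its support, a change of variables gives
$$\|\nabla\theta^\delta\|\le C(\delta^{1/2}\|\partial_1\theta\|+\delta^{-1/2}\|\partial_2\theta\|).$$
This proves (2.2). □

Put
$$\mathbb T=\{z\in\mathbb C^3:|z_1|=|z_2|=|z_3|=1,\ z_1z_2z_3=1\},\qquad \mathcal K=\{P\in\mathbb M:y(P)=0,\ z(P)\in\mathbb T\}.$$

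**Proposition 2.3.** *There exist $W\in C^\infty(\mathbb M)$, $c\in(0,1)$, and quadratic forms $q_A$ on $\mathbb M$ depending continuously on $A\in\mathcal K$, such that:*

- **(W₁)** *$W\ge0$, its zero set is $\mathcal K$, and $W^\flat=W-\frac12|\cdot|^2$ has compact support;*
- **(W₂)** *$W''(P)[Q,Q]\ge2c|Q|^2$ for all $P$ and all $Q$ of rank one;*
- **(W₃)** *$\langle W'(A+Q),Q\rangle\ge2c|Q|^2+q_A(Q)$ for all $A\in\mathcal K$ and $Q\in\mathbb M$;*
- **(W₄)** *$\liminf_n\int_\Omega\sigma\,q_{A(x)}(\nabla\psi_n)\,dx\ge0$ whenever $A:\overline\Omega\to\mathcal K$ is continuous and $\sigma,\psi_n$ are as in Lemma 2.2.*

*Proof. Step 1: a polynomial on $\mathbb C^3$.* Let
$$h(\zeta)=|\zeta|^2+\tfrac23|\zeta|^6+\tfrac13,\qquad\Gamma_0(z)=\sum_jh(z_j)-6\operatorname{Re}(z_1z_2z_3).$$
By the arithmetic–geometric mean inequality, $h(\zeta)\ge2|\zeta|^3$, with equality only for $|\zeta|=1$. Hence $\Gamma_0\ge0$, with zero set $\mathbb T$. The Hessian of $\Gamma_0$ in each single variable $z_j$ is $h''(z_j)\ge2I$.

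For $\zeta\in\mathbb C^3$ write $\zeta_j=-s_j+it_j$, and define the mixed form
$$\beta(\zeta)=\sum_{i<j}\big[12\operatorname{Re}(\zeta_i\zeta_j)+36s_is_j\big].$$
Put $\mathbf 1=(1,1,1)$ and $J(\zeta)=\langle\Gamma_0'(\mathbf 1+\zeta),\zeta\rangle+\beta(\zeta)$. Since $h'(1)=6$, expansion gives
$$J(\zeta)=\sum_j\langle h'(1+\zeta_j)-h'(1),\zeta_j\rangle+36\sum_{i<j}s_is_j-18\operatorname{Re}(\zeta_1\zeta_2\zeta_3).$$
If $|1+\zeta_j|\le1$ for all $j$, then $t_j^2\le2s_j$, and
$$\operatorname{Re}(\zeta_1\zeta_2\zeta_3)=-s_1s_2s_3+s_1t_2t_3+s_2t_1t_3+s_3t_1t_2\le2\sum_{i<j}s_is_j .$$
Thus $J(\zeta)\ge2|\zeta|^2$ for these $\zeta$. Moreover, the quadratic part of $J$ at 0 is
$$22\sum s_j^2+6\sum t_j^2+36\sum_{i<j}s_is_j\ge4|\zeta|^2 .$$
By compactness there is $\delta>0$ such that $J(\zeta)\ge|\zeta|^2$ whenever $\mathbf 1+\zeta$ lies in $\Delta=\{z:\max_j|z_j|^2\le1+\delta\}$.

For $\alpha\in\mathbb T$ put $\beta_\alpha(\zeta)=\beta(\bar\alpha_1\zeta_1,\bar\alpha_2\zeta_2,\bar\alpha_3\zeta_3)$. The function $\Gamma_0$ is invariant under componentwise multiplication by $\alpha$. Therefore $\Gamma=\Gamma_0$ satisfies, for $z\in\Delta$,
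$$\langle\Gamma'(z),z-\alpha\rangle+\beta_\alpha(z-\alpha)\ge|z-\alpha|^2\qquad(\alpha\in\mathbb T).\tag{2.3}$$

*Step 2: modification outside $\Delta$.* Let $\Xi$ be smooth and convex, with $\Xi(t)=0$ for $t\le0$ and $\Xi(t)=t-1$ for $t\ge2$. The function
$$\Gamma_1(z)=\Xi\Big(|z|^2-3+\sum_j\Xi\big(6(|z_j|^2-1)/\delta\big)\Big)$$
is convex and nonnegative, and vanishes on $\mathbb T$. Hence $\langle\Gamma_1'(z),z-\alpha\rangle\ge\Gamma_1(z)$. Outside $\Delta$ we have $\Gamma_1\ge|z|^2+1$ and $\Gamma_1''\ge2I$.

Multiply $\Gamma_0$ by a nonnegative smooth compactly supported function equal to 1 near $\Delta$, and add a large multiple of $\Gamma_1$. The resulting function $\Gamma\ge0$ has zero set $\mathbb T$ and satisfies (2.3) for all $z$. Its Hessian in each single variable is at least $I$. Also $\Gamma-\gamma|z|^2\in C_b^\infty$ for some $\gamma>0$.

*Step 3: extension to $\mathbb M$.* For large $M>2\gamma$ put
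$$W_1(P)=\Gamma(z)+\tfrac M2|y|^2+\big(\tfrac M2-\gamma\big)\Xi(|z|^2-3).$$
The last term is convex, nonnegative and zero on $\mathcal K$, and $W_1-\frac M2|P|^2\in C_b^\infty$. If $Q$ has rank one, (2.1) gives $|z_i(Q)||z_j(Q)|\le C|y(Q)||Q|$ for $i\ne j$. So, for large $M$,
$$W_1''(P)[Q,Q]\ge|z(Q)|^2+M|y(Q)|^2-C|y(Q)||Q|\ge\tfrac12|Q|^2 .$$
By (2.3), for every $Q$ we have $\langle W_1'(A+Q),Q\rangle\ge\frac12|Q|^2+Mq_A(Q)$, where
$$Mq_A(Q)=\tfrac12|Q|^2+(M-1)|y(Q)|^2-\beta_{z(A)}(z(Q)).$$
Lemma 2.2 gives (W₄) for large $M$. Fix such an $M$ and set
$$W(P)=\tfrac12|P|^2+\kappa(|P|/L)\big(M^{-1}W_1(P)-\tfrac12|P|^2\big),\qquad L>4.$$
Then (W₁) holds. The Hessian $W''$ is within $O(1/L)$ of a convex combination of $M^{-1}W_1''$ and $I$. The difference $W'-M^{-1}W_1'$ is bounded independently of $L$ and vanishes for $|P|\le L/2$. Thus (W₂) and (W₃) hold with $c=1/(8M)$ when $L$ is large. □

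**Remark 2.4.** The three directions, the cubic term and the penalization of $y$ come from Šverák's example [17]. The torus $\mathcal K$ occurs in the complex version of that example, see [13]. The additional properties needed here are (W₃) and (W₄).

We next show that an elliptic system can compute an average exactly. For $Z\in\mathbb M$ define $Z',Z''\in\mathbb C^3$ so that $(\nabla v)'=\partial v$ and $(\nabla v)''=\bar\partial v$. Then $\langle Z,Y\rangle=2\operatorname{Re}(Z'\cdot\overline{Y'}+Z''\cdot\overline{Y''})$. For $x\in\mathbb C$ put
$$e(x)=(1,2x,2x^2),\qquad e^*(x)=(-2x^2,2x,-1),\qquad\mu(x)=3(1+2|x|^2)^{-2}.$$
Then $e^*(x)\cdot e(\zeta)=-2(x-\zeta)^2$ and $\mu|e||e^*|=3$. Define $B(x)\in\mathbb M$, a linear form $\ell$, and a mean $[\,\cdot\,]$ by
$$B'=0,\quad B''=\mu e,\qquad\ell(x,Z)=\operatorname{Re}(e^*(x)\cdot Z'),\qquad[g]=\frac1\pi\int_\Omega\mu g\,dx .$$
Note that $[1]=1$ and that $\frac13\le\mu\le3$ on $\Omega$.

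**Lemma 2.5.**

(i) *If $Y$ has rank one, then $|\ell(x,Y)\langle B(x),Y\rangle|\le\frac34|Y|^2$ for all $x\in\mathbb C$.*

(ii) *Let $g\in L^\infty(\Omega)$ be real, and let $v\in V^6$ be the solution of*
$$\int_\Omega\langle\nabla v-gB,\nabla\varphi\rangle\,dx=0\quad\text{for all }\varphi\in V^6.\tag{2.4}$$
*Then $\ell(x,\nabla v(x))=[g]$ for almost every $x\in\Omega$.*

*Proof.* (i) Write $Y=\alpha\otimes\nu$ with $\alpha\in\mathbb C^3$ and a real unit vector $\nu$. Then $|\ell(x,Y)|\le\frac12|e^*\cdot\alpha|$ and $|\langle B,Y\rangle|\le\mu|e\cdot\bar\alpha|$. The vectors $e(x)$ and $\overline{e^*(x)}$ are orthogonal for the Hermitian product. Hence $|e^*\cdot\alpha||e\cdot\bar\alpha|\le\frac12|e||e^*||\alpha|^2$, and (i) follows.

(ii) We use the standard properties of the Cauchy and Beurling transforms [1, Chapter 4]. Let
$$v_0(x)=\frac1{2\pi}\int_\Omega\frac{(g\mu e)(\zeta)}{x-\zeta}\,d\zeta,$$
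where $d\zeta$ is area measure. Then $\nabla v_0\in L^2(\mathbb C)$ and $\bar\partial v_0=\frac12g\mu e\,1_\Omega$. Consequently
$$\int_{\mathbb C}\langle\nabla v_0,\nabla\varphi\rangle=\int_\Omega\langle gB,\nabla\varphi\rangle\quad\text{whenever }\nabla\varphi\in L^2(\mathbb C).$$
The function $v_0^*(x)=v_0(1/\bar x)$ is antiholomorphic in $\Omega$, belongs to $H^1$, and has the same trace as $v_0$. In the Dirichlet case, $v=v_0-v_0^*$. In the Neumann case, extend test functions by inversion and use the conformal invariance of the Dirichlet integral. This gives $v=v_0+v_0^*$ up to a constant. In both cases $\partial v=\partial v_0$, so
$$e^*(x)\cdot\partial v(x)=-\frac1{2\pi}\,\mathrm{p.v.}\!\int_\Omega\frac{e^*(x)\cdot e(\zeta)}{(x-\zeta)^2}\,\mu(\zeta)g(\zeta)\,d\zeta=[g].\qquad\square$$

Finally, fix a smooth function $\vartheta:\mathbb R\to[-1,2]$ such that $0\le\vartheta'\le1$, $\vartheta'$ has compact support, and $\vartheta(t)=t$ exactly when $0\le t\le1$. Thus $t-\vartheta(t)$ is negative for $t<0$ and positive for $t>1$.

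## 3. Systems without weak solutions

Let $R=1$ in the Dirichlet case and $R=2$ in the Neumann case. On $\Omega_R=\{|x|<R\}$ put
$$d=R^2-|x|^2,\qquad\chi=e^{-1/d},\qquad\omega=\nabla\chi/\chi=-2x/d^2.$$
For $r\ne0$ define $u^r$ by
$$u^r_j(x)=-ir\chi(x)\,e^{ik_j\cdot x/r},\qquad j=1,2,3.$$
Its restriction to $\Omega$ defines an element of $V^6$. These functions will form the oscillating branch.

Let $\lambda=\chi\sqrt{1+r^2|\omega|^2}$. Let $S_j$ be the unique element of $SU(2)$ taking $k_j$ to $(k_j-ir\omega)/\sqrt{1+r^2|\omega|^2}$. Then $S=(S_1,S_2,S_3)$ is an isometry of $\mathbb M$. It depends smoothly on $r\omega$ and equals $I$ when $r\omega=0$. Since $k_1+k_2+k_3=0$,
$$\nabla u^r=\lambda SA^r,\qquad A^r(x)=\big(e^{ik_j\cdot x/r}k_j\big)_{j=1}^3\in\mathcal K .$$
For a small $\epsilon\in(0,\frac1{16})$ set
$$\sigma(x,r)=(1-e^{-1/r^2})\,\kappa\big(r/(\epsilon d^2)\big),$$
$$H(x,r,P)=\sigma\lambda^2\,W(\lambda^{-1}S^{-1}P)+\tfrac12(1-\sigma)|P-\nabla u^r|^2,\qquad N=\vartheta\circ H .$$
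At $r=0$ this means $\sigma=1$ and $H=\chi^2W(P/\chi)$. We write
$$\mathcal E(r,u)=[N(\cdot,r,\nabla u)]\ge0 .$$

**Lemma 3.1.** *If $\epsilon$ is small enough, then the following hold.*

- **(H₁)** *$H$ is smooth on $\Omega_R\times\mathbb R\times\mathbb M$. On $\Omega_R\times[-2,2]\times\mathbb M$ the functions $H_P-P$ and $N$ are bounded and Lipschitz, and do not depend on $P$ when $|P|$ is large.*
- **(H₂)** *$H_{PP}[Q,Q]\ge c|Q|^2$ for all $Q$ of rank one.*
- **(H₃)** *For $r\ne0$ we have $H(x,r,\nabla u^r)=0$, and for all $Q\in\mathbb M$,*
$$H(x,r,\nabla u^r+Q)\ge\tfrac12e^{-1/r^2}|Q|^2,\qquad\langle H_P(x,r,\nabla u^r+Q),Q\rangle\ge c|Q|^2+\sigma q_{A^r}(Q).$$
- **(H₄)** *$H=\frac12|P-\nabla u^r|^2$ for $r\ge1$.*
- **(H₅)** *$\mathcal E(0,u)>0$ for every $u\in V^6$.*

*Proof.* We have
$$H-\tfrac12|P|^2=\sigma\lambda^2W^\flat(\lambda^{-1}S^{-1}P)+(1-\sigma)\big(\tfrac12|\nabla u^r|^2-\langle P,\nabla u^r\rangle\big).$$
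Consider the first term for $|r|\le2$. Its Hessian in $P$ is bounded. Because $W^\flat$ has compact support, the term itself, its gradient in $P$, and the derivatives of both in $(x,r)$ are $O(\chi d^{-l})$ for some $l$. They are therefore bounded.

For the second term, each derivative of $\nabla u^r$ in $(x,r)$ is $O(\chi d^{-l}|r|^{-l})$ for some $l$. Write $1-\sigma=(1-\kappa)+\kappa e^{-1/r^2}$. On the support of $1-\kappa$ we have $|r|\ge\epsilon d^2/2$, while the factor $e^{-1/r^2}$ absorbs all negative powers of $r$. So the second term is affine in $P$, with smooth bounded Lipschitz coefficients. This proves (H₁).

Where $\sigma\ne0$ we have $|r\omega|\le4\epsilon$, so $|S-I|\le C\epsilon$. Since $W''$ and the coefficients of $q_A$ are bounded, (H₂) and (H₃) follow for small $\epsilon$ from (W₁)–(W₃) and $1-\sigma\ge e^{-1/r^2}$. Property (H₄) holds because $\epsilon d^2<1$.

If $\mathcal E(0,u)=0$, then $\nabla u\in\chi\mathcal K$ almost everywhere. Hence $\partial_2u_1=0$ and $|\partial_1u_1|=\chi$. This is impossible, since $\chi$ depends on $x_2$. □

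Fix such an $\epsilon$. The next result separates the branch from all other solutions, even if the parameter is wrong on a small set. Call $(r,u)\in(0,2]\times V^6$ *$\delta$-admissible* if there is a measurable $\tilde r:\Omega\to[-2,2]$ such that
$$|\{\tilde r\ne r\}|\le\delta\,\mathcal E(r,u),\qquad\int_\Omega\langle H_P(x,\tilde r(x),\nabla u),\nabla\varphi\rangle\,dx=0\quad\text{for all }\varphi\in V^6 .$$

**Proposition 3.2.** *There are $\delta>0$ and a smooth $\eta:\mathbb R\to[0,1]$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, such that every $\delta$-admissible pair with $\mathcal E(r,u)\neq0$ satisfies*
$$r<1\quad\text{and}\quad\mathcal E(r,u)>2\eta(r).$$

*Proof.* Let $(r,u)$ be $\delta$-admissible. Put $\phi=u-u^r$ and $F=H_P(x,r,\nabla u)-H_P(x,\tilde r,\nabla u)$. Then
$$\int_\Omega\langle H_P(x,r,\nabla u^r+\nabla\phi),\nabla\varphi\rangle=\int_\Omega\langle F,\nabla\varphi\rangle\qquad(\varphi\in V^6).\tag{3.1}$$
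Both $H$ and $H_P$ vanish at $\nabla u^r$, and $H_{PP}$ is bounded. Hence $\mathcal E(r,u)\le C\|\nabla\phi\|^2$. By (H₁), $|F|\le C\,1_{\{\tilde r\ne r\}}$. These constants do not depend on $r$, so we can fix $\delta$ such that always
$$\|F\|\le\tfrac c2\|\nabla\phi\|.\tag{3.2}$$
If $r\ge1$, then (H₄), (3.1) and (3.2) give $\phi=0$, and so $\mathcal E(r,u)=0$.

Now fix $s\in(0,1]$. We claim that the positive values of $\mathcal E$ on admissible pairs with $r\in[s,1]$ are bounded away from zero. Otherwise there are admissible $(r_n,u_n)$ with $r_n\to r\in[s,1]$ and $0<\mathcal E(r_n,u_n)\to0$. Then $t_n=\|\nabla\phi_n\|>0$, and (H₃) gives $\nabla\phi_n\to0$ in measure. Along a subsequence, $\nabla\phi_n\to0$ almost everywhere and $\psi_n=\phi_n/t_n\rightharpoonup\psi$ in $V^6$.

The functions $F_n/t_n$ are bounded in $L^2$ and vanish outside sets whose measures tend to zero. Thus they converge weakly to zero. After division by $t_n$, the left side of (3.1) becomes $\int\langle\mathcal A_n\nabla\psi_n,\nabla\varphi\rangle$, where
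$$\mathcal A_n=\int_0^1H_{PP}(x,r_n,\nabla u^{r_n}+t\nabla\phi_n)\,dt .$$
These coefficients converge boundedly almost everywhere to $\mathcal A=H_{PP}(x,r,\nabla u^r)$. Taking $\varphi=\psi$, we obtain $\int\langle\mathcal A\nabla\psi,\nabla\psi\rangle=0$. By (H₃), $\mathcal A\ge e^{-1/r^2}I$, so $\psi=0$.

Next take $\varphi=\phi_n/t_n^2$ in (3.1). By (3.2) and (H₃),
$$\frac c2\ge c+\int_\Omega\sigma(x,r_n)\,q_{A^{r_n}(x)}(\nabla\psi_n)\,dx .$$
Since $r>0$, the coefficients in this integral are continuous on $\overline\Omega$ and converge uniformly to those of $\sigma(\cdot,r)q_{A^r}$. Hence (W₄) gives $c/2\ge c$, a contradiction. The claim follows.

By the claim, there is a nondecreasing $\gamma:(0,1]\to(0,1]$ such that $\mathcal E(r,u)\ge\gamma(r)$ for admissible pairs with $\mathcal E(r,u)\ne0$. It remains to take
$$\eta(r)=\sum_{j\ge1:\ 1/j<r}2^{-j-2}\,\gamma(1/j)\,e^{-1/(r-1/j)} .\qquad\square$$

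We can now prove the main result.

**Theorem 3.3.** *Let $\Omega$ be the unit disc and $E=V^{13}$. In each of the following settings there exist $a:\mathbb R^{13\times2}\to\mathbb R^{13\times2}$ satisfying* (E₁) *and* (E₂)*, and $f\in E^*$, such that* (1.2) *has no solution $U\in E$.*

(i) *The Dirichlet case, with $a\in C^\infty$ and with $f\in C^\infty(\Omega)\cap W^{-1,q}(\Omega)$ for all $1<q<\infty$.*

(ii) *The Dirichlet case, with $f$ a constant vector.*

(iii) *The Neumann case, with $a-\mathrm{id}\in C_b^\infty$, and with $f$ given by a constant body force and a constant boundary flux whose total is zero.*

*Proof. Step 1: definition of the system.* We first choose $w_0\in V$ and a Lipschitz map $\xi:\mathbb R^2\to\mathbb R^2$ with
$$\xi(\nabla w_0(x))=x\qquad(x\in\Omega).\tag{3.3}$$

- In (i), take $w_0(x)=-\int_{|x|}^1\operatorname{artanh}t\,dt$ and $\xi(p)=p\tanh|p|/|p|$. Then $\xi$ is smooth with values in $\Omega$, and $w_0\in C^\infty(\Omega)\cap W^{1,q}_0(\Omega)$ for all $q<\infty$.
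- In (ii), take $w_0=(|x|^2-1)/2$ and let $\xi$ be the projection onto $\overline\Omega$. Extend $H_P$ and $N$ to $|x|=1$ by continuity.
- In (iii), take the same $w_0$ as in (ii), and $\xi\in C_c^\infty(\mathbb R^2;\Omega_{3/2})$ equal to the identity on $\overline\Omega$.

Let $v^1$ solve (2.4) with $g=1$. By linear elliptic regularity, $v^1$ is smooth on $\overline\Omega$. Put
$$L=\max\{6\|\nabla v^1\|_{L^\infty(\Omega)},\ 24\|B\|_{L^\infty(\Omega)}\},\qquad\Pi(Z)=\kappa\big(l^{-1}\log(1+|Z|^2)\big)Z .$$
The map $\Pi$ is smooth with compact support. Its derivative $d\Pi$ is everywhere within $O(1/l)$ of $tI$ for some $t\in[0,1]$. By Lemma 2.5(i), we can fix $l$ so large that $\Pi(Z)=Z$ for $|Z|\le L$ and
$$|\ell(x,d\Pi(Z)Y)\,\langle B(x),Y\rangle|\le\tfrac78|Y|^2\qquad(|x|\le2,\ \operatorname{rank}Y\le1).\tag{3.4}$$

The unknown is $(u,v,w)\in V^6\times V^6\times V$, with gradient variables $(P,Z,p)$. For large constants $K,K_1$ define
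$$\tilde a(P,Z,p)=\big(H_P(x,r,P),\ K(Z-gB(x)),\ K_1p\big),\tag{3.5}$$
where on the right side
$$x=\xi(p),\qquad r=\vartheta\big(\ell(x,\Pi(Z))\big),\qquad g=r+K^{-1}\big(N(x,r,P)-\eta(r)\big).\tag{3.6}$$
The load is $\langle\tilde f,(\varphi_u,\varphi_v,\varphi_w)\rangle=K_1\int_\Omega\nabla w_0\cdot\nabla\varphi_w$. It has the form stated in each of the three settings.

By (H₁), the map $\tilde a-(P,KZ,K_1p)$ is bounded and Lipschitz. It is smooth in (i) and belongs to $C_b^\infty$ in (iii).

*Step 2: ellipticity.* Let $(Q,Y,p')$ have rank one. First keep $x$ fixed, differentiate the first two components of (3.5) in the direction $(Q,Y)$, and pair the result with $(Q,Y)$. By (H₁), (H₂) and (3.4), we obtain at least
$$c|Q|^2+\tfrac K8|Y|^2-C(|Q|+|Y|)|Y|,$$
where $C$ does not depend on $K$. Fix $K\ge12$ so large that this is at least $\frac c2(|Q|^2+|Y|^2)$ and that $K^{-2}\le\delta$, with $\delta$ from Proposition 3.2.

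Integrate along the segment in the direction $(Q,Y)$, and then replace $p$ by $p+p'$. The Lipschitz bound shows that the increment of $\tilde a$, paired with $(Q,Y,p')$, is at least
$$\tfrac c2(|Q|^2+|Y|^2)-C'(|Q|+|Y|)|p'|+K_1|p'|^2 .$$
Here $C'$ does not depend on $K_1$. So $\tilde a$ satisfies (E₂) for every sufficiently large $K_1$.

Let $\Theta=\operatorname{diag}(I_6,\sqrt K\,I_6,\sqrt{K_1})$, and set $a(\mathbf P)=\Theta^{-1}\tilde a(\Theta^{-1}\mathbf P)$ and $f=\Theta^{-1}\tilde f$. Then $a$ satisfies (E₁) and (E₂). The substitution $U=\Theta(u,v,w)$ identifies the two problems, so it suffices to treat $(\tilde a,\tilde f)$.

*Step 3: reduction to a scalar relation.* Suppose that $(u,v,w)$ is a solution. The last equation gives $w=w_0$. By (3.3), the variable $x$ in (3.6) is therefore the actual point of $\Omega$. Write $r(x)$ and $g(x)$ for the resulting functions. Then $v$ solves (2.4). Put
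$$\rho=[g],\qquad\bar r=\vartheta(\rho),\qquad\bar N=N(x,\bar r,\nabla u),\qquad\mathcal E=[\bar N],\qquad\Sigma=\{|\nabla v|>L\}.$$
Lemma 2.5(ii) shows that $r(x)=\bar r$ almost everywhere outside $\Sigma$. Hence the constant $g_0=\bar r-K^{-1}\eta(\bar r)$ satisfies
$$|g-g_0-K^{-1}\bar N|\le6\cdot1_\Sigma .\tag{3.7}$$

Since $|g_0|\le3$, we have $|\nabla(v-g_0v^1)|\ge L/2$ on $\Sigma$. Also $\|\bar N\|^2\le6\pi\mathcal E$. The energy estimate for (2.4) and (3.7) now give
$$|\Sigma|\le\frac4{L^2}\|(g-g_0)B\|^2\le\frac1{144}\big(72|\Sigma|+12\pi K^{-2}\mathcal E\big).$$
It follows that
$$|\Sigma|\le K^{-2}\mathcal E .\tag{3.8}$$
Taking means in (3.7), we find $|\rho-g_0-K^{-1}\mathcal E|\le6|\Sigma|\le\frac12K^{-1}\mathcal E$. Thus
$$K\big(\rho-\vartheta(\rho)\big)=\theta\,\mathcal E-\eta(\bar r)\quad\text{for some }\theta\in[\tfrac12,\tfrac32].\tag{3.9}$$

*Step 4: no value of $\rho$ is possible.* If $\rho<0$, the left side of (3.9) is negative and the right side is nonnegative. If $\rho=0$, then (3.9) gives $\mathcal E(0,u)=0$, contrary to (H₅).

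Let $\rho>0$. Then $\eta(\bar r)>0$ and the left side of (3.9) is nonnegative, so $\mathcal E>0$. By (3.8) and the equation for $u$, the pair $(\bar r,u)$ is $\delta$-admissible. Proposition 3.2 gives $\bar r<1$ and $\mathcal E>2\eta(\bar r)$. Then the left side of (3.9) is zero and the right side is positive. This contradiction completes the proof. □

**Remark 3.4.** Theorem 3.3 shows that quasimonotonicity in the existence theorems of [6, 10, 18] cannot be weakened to uniform ellipticity, even for bounded perturbations of the Laplacian in two variables. We do not know whether there is an example in which $a$ is a gradient, or a Dirichlet example with both $a\in C^\infty$ and $f\in C^\infty(\overline\Omega)$.

## 4. Penalty method

We return to (1.1), in the Dirichlet case, and identify $E$ with $E^*$. By (E₁), there is $R_0$ such that $\|G(U)-U\|_E\le R_0$ for all $U$. In particular,
$$\langle G(U),U\rangle\ge\|U\|_E\big(\|U\|_E-R_0\big).\tag{4.1}$$
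If $X$ is a closed ball about 0 of radius greater than $R_0$, every solution of (1.1) is therefore an interior point of $X$ and solves (1.2). For the operators of Theorem 3.3(i) and (ii), problem (1.1) thus has no solution on any such ball.

Now take $E=H_0^1(\Omega;\mathbb R^{14})$, with the obstacle constraint and its usual penalty function:
$$X=\{U\in E:U_{14}\ge0\},\qquad\Phi(U)=\frac12\int_\Omega\min\{U_{14},0\}^2\,dx .$$
For $\tau>0$, the penalized problem is to find $U\in E$ such that
$$\langle G(U),U'-U\rangle+\tau\big(\Phi(U')-\Phi(U)\big)\ge0\quad\text{for all }U'\in E.\tag{4.2}$$

**Theorem 4.1.** *Let $\Omega$ be the unit disc. There exist a smooth $a:\mathbb R^{14\times2}\to\mathbb R^{14\times2}$ satisfying* (E₁) *and* (E₂)*, and $f\in E^*\cap C^\infty(\Omega)$, such that:*

(i) *problem* (4.2) *has a solution for every sufficiently large $\tau$, and its solutions are bounded in $E$ uniformly in $\tau$;*

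(ii) *the obstacle problem* (1.1) *has no solution.*

*Proof.* Start from the system in Theorem 3.3(i). Add a scalar unknown $t$ with flux $K_1\nabla t$ and constant load $-K_1$, and add $\vartheta(|\nabla t|^2)$ to the expression for $g$ in (3.6). This term is smooth, bounded and Lipschitz. As in Step 2, condition (E₂) holds after increasing $K_1$. Rescale as before, with $U_{14}=\sqrt{K_1}\,t$.

Suppose that (1.1) has a solution. Testing its last component with 0 gives $\|\nabla t\|^2+\int_\Omega t\le0$, with $t\ge0$. Hence $t=0$, and the other components solve the system of Theorem 3.3(i). This is impossible, which proves (ii).

Taking $U'=0$ in (4.2) and using (4.1) gives $\|U\|_E\le R_0$. It remains to find a solution.

Let $t\in H^1_0(\Omega)$ solve $-\Delta t+\tau t=-1$. By the maximum principle, $-1\le\tau t\le0$, so $t$ solves the last equation of (4.2). Moreover $0\le\Delta t\le1$, so $t$ is bounded in every $W^{2,q}(\Omega)$, $q<\infty$. Hence $t\to0$ in $C^{1,1/2}(\overline\Omega)$ as $\tau\to\infty$. Thus $s=\vartheta(|\nabla t|^2)$ tends to zero in $C^{1/2}(\overline\Omega)$, and $[s]>0$.

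For large $\tau$, choose $r\in(0,1)$ with $\eta(r)=K[s]$. Let $v$ solve (2.4) with $g=r+s-[s]$. By the Schauder estimate, $\nabla v-r\nabla v^1\to0$ uniformly. So $|\nabla v|\le L$ for large $\tau$, and Lemma 2.5 gives
$$\vartheta\big(\ell(x,\Pi(\nabla v))\big)=r .$$
Both $H_P$ and $N$ vanish at $(x,r,\nabla u^r)$. The modified formula (3.6) therefore returns $r-K^{-1}\eta(r)+s$, which equals $g$. Consequently $(u^r,v,w_0,t)$, after rescaling, solves (4.2). □

**Remark 4.2.** In Theorem 4.1 the data are exact. With constant approximating sequences, the whole space as the simple constraint set, and the norm as the coercivity function, all hypotheses of [16, Theorem 3.1] hold apart from (A₃) and the weak limit requirement in (A₂). Sequences of penalized solutions have weak limit points, but none of these is a solution, however the penalty parameters are chosen. Thus the finite-dimensional convergence theorems of [8, 9] do not extend to uniformly elliptic systems without a further structural assumption.
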